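# Synergy Without Labeled Multimodal Data: An Optimal Efficient Upper Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeled unimodal data and unlabeled paired data confine the synergy between two modalities to an interval. Liang et al. (2024) compute its lower endpoint, prove that its upper endpoint is NP-hard to compute for four or more labels, and bound that endpoint through min-entropy coupling. Their upper bound can be arbitrarily loose. We determine how closely the upper endpoint can be bounded in polynomial time. One linear program gives an upper bound within $\log_2(1+\mathrm{err}_1+\mathrm{err}_2)<\log_2 3$ bits of it, where $\mathrm{err}_i$ is the Bayes error of modality $i$. Unless P = NP, no polynomial-time algorithm achieves a constant below $\log_2 3$. For every fixed number $k\ge3$ of labels, we place the best constant between $\log_2 3-\frac{4}{3k}$ and $\log_2(3-\frac2k)$, and we rule out an approximation scheme even for binary labels. With $M$ modalities, the exact threshold is $\log_2(M+1)$.

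## 1 Introduction

Before paying to label paired data, one would like to know how much two modalities could reveal about a task when used together. Liang et al. (2024) formalize this question through *synergy*. They assume access to the marginals $p(x_1,y)$, $p(x_2,y)$ and $p(x_1,x_2)$, but not to the joint distribution. The best upper bound these data permit is the largest synergy $S^*$ of any distribution with those marginals. Computing $S^*$ is NP-hard, so Liang et al. relax the problem to a min-entropy coupling.

Min-entropy couplings can now be approximated to any fixed additive accuracy (Compton, 2025; Wang, 2026). This does not approximate $S^*$, because the loss occurs in the relaxation itself. With $k$ labels, even an exact coupling can overestimate $S^*$ by $\log k$, the entire range of synergy. (All logarithms are to base 2.)

Our main result is that the best additive error achievable in polynomial time is **exactly $\log 3$ bits**, assuming P ≠ NP. It has two parts.

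1. *An upper bound with constant error.* We keep all three marginals and replace entropy by a linear objective. The resulting bound is within $\log 3$ of $S^*$ for all alphabet sizes, and the guarantee improves when the unimodal classifiers are accurate.
2. *Matching hardness.* It is NP-hard to distinguish marginals that allow $Y$ to be a function of $(X_1,X_2)$ from marginals that force almost $\log 3$ bits of conditional entropy.

For each fixed $k\ge 3$, the two parts agree to within $0.082$ bits. Both extend to any fixed number of modalities, a case Liang et al. leave open.

## 2 Related Work and Technical Background

### 2.1 Semi-supervised multimodal interactions

Let $X=(X_1,X_2)$ and $Y$ take values in finite sets, and let $k=|\mathcal Y|$. We write $\Delta_p$ for the polytope of *compatible* distributions $r$, those with
$$r(x)=p(x),\qquad r(x_i,y)=p(x_i,y)\quad\text{for all } i,x,y. \tag{1}$$
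Algorithms receive these marginals as rational tables, with $\Delta_p\neq\emptyset$.

**Definition 1** (Synergy; Bertschinger et al., 2014; Griffith & Koch, 2014). Let $J$ be the minimum of $I_q(X;Y)$ over distributions $q$ with $q(x_i,y)=p(x_i,y)$ for all $i$. The synergy of $r\in\Delta_p$ is $S(r)=I_r(X;Y)-J$.

The quantity $J$ is the sum $R+U_1+U_2$ of redundant and unique information, and is the value of a convex program. The true synergy $S=S(p)$ is unknown. The redundancy bound $\underline S_{\rm R}$ of Liang et al. (Theorem 1) equals $\min_{r\in\Delta_p}S(r)$, so it cannot be improved. The other endpoint is
$$S^*=\max_{r\in\Delta_p}S(r)=H_p(Y)-J-H^*,\qquad H^*=\min_{r\in\Delta_p}H_r(Y|X). \tag{2}$$

**Definition 2** (Slack). An algorithm has *slack* $\tau$ if it always returns a number $\widehat S$ with $S^*\le\widehat S\le S^*+\tau$. Let $\tau_k$ be the infimum of the slacks achievable in polynomial time on inputs with $k$ labels.

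### 2.2 Entropy minimization and transportation polytopes

Liang et al. prove that computing $H^*$ exactly is NP-hard for fixed $k\ge4$ (their Theorem 3). Their upper bound $\overline S$ (Theorem 4) replaces (1) by the constraints $r(x)=p(x)$ and $r(y)=p(y)$. Exact hardness for $k=3$ follows from the tomography result of Dürr et al. (2012). Neither hardness result gives a constant gap.

For min-entropy coupling, constant additive guarantees (Cicalese et al., 2019; Compton et al., 2023) were followed by approximation schemes for a fixed number of marginals (Compton, 2025) and for arbitrarily many (Wang, 2026). These results concern marginals on disjoint sets of variables, whereas the marginals in (1) overlap. We know of no earlier constant additive guarantee for $H^*$.

Our proofs use several existing ideas. Bounding a joint probability by its marginals underlies the profile and information-spectrum bounds (Compton et al., 2023; Shkel & Yadav, 2023). Albanna et al. (2017) bound minimum entropy under pairwise constraints through the support size of a vertex. We use a weighted version of this count, based on a matching in the spirit of Lenstra et al. (1990).

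Our reduction begins with the known encoding of two-prover games by quadratic programs (Feige & Lovász, 1992; Bellare & Rogaway, 1995), combined with the long code (Bellare et al., 1998). Its wiring is a variant of the encoding of linear systems by three-way tables (De Loera & Onn, 2006). The sharp constant comes from a further construction, a nearly rigid table, described in Section 3.2.

## 3 Estimating the Largest Compatible Synergy

### 3.1 Relating entropy to a linear objective

Every compatible distribution is bounded pointwise by
$$m(x,y)=\min\Big\{p(x),\ \min_i p(x_i,y)\Big\}.$$
On the set $Z=\{(x,y):m(x,y)>0\}$, define the cost $c(x,y)=\log\frac{p(x)}{m(x,y)}\ge0$. For $r\in\Delta_p$,
$$H_r(Y|X)=\langle c,r\rangle+\sum_{z:\,r(z)>0}r(z)\log\frac{m(z)}{r(z)}. \tag{3}$$
The first term is linear and the second is nonnegative. The second term can be large inside $\Delta_p$, but it is small at *every vertex*. To state this, let $\mathrm{err}_i=1-\sum_{x_i}\max_y p(x_i,y)\le1-1/k$ be the Bayes error of modality $i$.

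**Lemma 1** (Entropy at vertices). *Every vertex $r$ of $\Delta_p$ satisfies*
$$\langle c,r\rangle\le H_r(Y|X)\le\langle c,r\rangle+\log\Big(1+\sum_i\mathrm{err}_i\Big).$$

The proof, in Appendix A.1, charges the positive entries of a vertex to distinct marginal constraints. These constraints have total mass 3. Those corresponding to the Bayes predictions are redundant, and removing them leaves mass $1+\mathrm{err}_1+\mathrm{err}_2$.

### 3.2 An upper bound on synergy and its optimality

**Upper bound using linear programming.** A linear objective attains its minimum at a vertex, so Lemma 1 gives the following.

**Theorem 1** (Upper bound on synergy). *Let $L=\min_{r\in\Delta_p}\langle c,r\rangle$, let $\hat r$ be an optimal vertex, and put $\overline S_{\rm LP}=H_p(Y)-J-L$. Then*
$$S\le S^*\le\overline S_{\rm LP}\le S(\hat r)+\log(1+\mathrm{err}_1+\mathrm{err}_2)\le S^*+\log\Big(3-\frac2k\Big).$$

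The bound therefore comes with a compatible distribution $\hat r$ that certifies its quality.

*Computational complexity.* Besides the convex program for $J$, the bound needs one linear program with at most $k|\mathcal X_1||\mathcal X_2|$ variables. Appendix A.2 treats numerical precision.

**Hardness of doing better.** Overlapping marginals admit no approximation scheme, in contrast to min-entropy coupling.

**Theorem 2** (Hardness of approximation).

*(a) For every fixed $k\ge3$ and $\varepsilon>0$, it is NP-hard to distinguish*
$$H^*=0\qquad\text{from}\qquad H^*\ge\log3-\frac4{3k}-\varepsilon.$$

*(b) There is a constant $\gamma_0>0$ such that, for $k=2$, it is NP-hard to distinguish $H^*=0$ from $H^*\ge\gamma_0$.*

For (a), we start from a polytope containing many three-outcome probability vectors. It is hard to tell whether they can all be deterministic or must mostly be near uniform. Embedding this polytope directly in a table would dilute the gap. We therefore attach to each vector a large table whose interior is determined by its boundary. The interior holds almost all of the probability mass, and its conditional label distributions copy the vector, except in a $2/k$ fraction of cells. The full proof is in Appendices A.3–A.5, and part (b) is proved in Appendix A.6.

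Together, the two theorems give our main result.

**Theorem 3** (Optimal slack). *Slack $\log3$ is achievable in polynomial time, with all alphabets part of the input. If P ≠ NP, no smaller constant slack is achievable, $0<\tau_2\le1$, and*
$$\log3-\frac4{3k}\ \le\ \tau_k\ \le\ \log\Big(3-\frac2k\Big)\qquad(k\ge3).$$

| Labels $k$ | 3 | 4 | 10 | 20 | 100 | unrestricted |
|---|---|---|---|---|---|---|
| Lower bound on slack | 1.140 | 1.251 | 1.451 | 1.518 | 1.571 | $\log 3$ |
| Upper bound on slack | 1.223 | 1.322 | 1.486 | 1.537 | 1.576 | $\log 3$ |

**More modalities.** Equations (1)–(3) and the notions of synergy and slack apply unchanged to $X=(X_1,\dots,X_M)$.

**Theorem 4** (Optimal slack for $M$ modalities). *Fix $M\ge2$. Then*
$$S^*\le\overline S_{\rm LP}\le S^*+\log\Big(1+\sum_{i=1}^M\mathrm{err}_i\Big),$$
*and slack $\log(M+1)$ is achievable in polynomial time. Unless P = NP, no smaller constant slack is achievable.*

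Appendix A.7 completes the proofs of Theorems 3 and 4.

## 4 Examples and Implications

### 4.1 Comparison with the coupling bound

**Identical, uninformative modalities.** Let $X_1=X_2$ and $Y$ be independent and uniform on $k$ values. Then $J=S^*=0$. The coupling relaxation allows $Y=X_1$, so $\overline S=\log k$. Our cost equals $\log k$ throughout $Z$, so $\overline S_{\rm LP}=0$.

**Taking the best of three couplings.** In their appendix, Liang et al. couple each pair of variables with the third and keep the best bound. This also has unbounded slack. Let $T$ be uniform on $\{1,2,3\}$ and let $A,B$ be uniform on $n$ values, all independent. Set the $T$-th of the variables $X_1,X_2,Y$ to $(T,B)$, and the other two to $(T,A)$.

Here $m=p$, so $\Delta_p=\{p\}$ and $L=H^*=\frac13\log n$. Our bound is exact. Each pair of variables has $n$ atoms of mass $1/(3n)$ and $2n^2$ atoms of mass $1/(3n^2)$. These can be grouped into $3n$ sets of equal mass, so each relaxation allows the third variable to be a function of the pair. All three bounds therefore exceed $S^*$ by $\frac13\log n$.

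We do not claim that $\overline S_{\rm LP}\le\overline S$ on every input. The minimum of the two is a valid bound and retains the guarantee of Theorem 1.

### 4.2 Implications for predicting performance

Liang et al. use synergy bounds to anticipate the Bayes accuracy $P_{\rm acc}(r)=\sum_x\max_y r(x,y)$ of a multimodal model. Our results show how much can be certified about its best possible value.

**Corollary 1** (Best compatible accuracy). *Consider two modalities. If some compatible distribution has accuracy 1, then one with accuracy at least $1/(1+\mathrm{err}_1+\mathrm{err}_2)>1/3$ can be found in polynomial time. For fixed $k\ge3$ and $\varepsilon>0$, it is NP-hard to distinguish this case from the case in which every compatible distribution has accuracy at most $\frac13+\frac2{3k}+\varepsilon$.*

The proof is in Appendix A.7.

## 5 Conclusion and Broader Impacts

One linear program bounds the largest compatible synergy to within $\log3$ bits, and this constant is optimal unless P = NP. A large value of the bound thus shows that high synergy is consistent with the data. It does not show that the true distribution has high synergy, which matters when the bound is used to justify collecting data. There are three **limitations**:

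1. We assume exact marginals on finite alphabets and do not analyze sampling or clustering error.
2. For fixed $k\ge3$, a gap of at most $0.082$ bits remains in $\tau_k$. For binary labels we show only $0<\tau_2\le1$.
3. The guarantees are worst-case, and we have not evaluated the bound on real datasets.

**Future work** could determine $\tau_k$ exactly and identify conditions on the marginals that permit smaller slack.

## Appendix A: Detailed Proofs

We work with a fixed number $M\ge2$ of modalities. We write $[k]=\{1,\dots,k\}$, $\delta_y$ for the point mass at $y$, and $h$ for binary entropy.

### A.1 Entropy at vertices (Lemma 1 and Theorem 1)

*Proof of Lemma 1.* Every $r\in\Delta_p$ satisfies $r\le m$. Hence (3) gives $H_r(Y|X)\ge\langle c,r\rangle$ on all of $\Delta_p$.

Regard (1) as a linear system in the variables $r(z)$, $z\in Z$. Its matrix has 0/1 entries, with a row $a_x$ for each $x$ and a row $a_{i,u,y}$ for each $i$, $u\in\mathcal X_i$ and $y$. For each $(i,u)$, choose a label $y^*$ maximizing $p(X_i=u,Y=y)$. Then
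$$a_{i,u,y^*}=\sum_{x:\,x_i=u}a_x-\sum_{y\ne y^*}a_{i,u,y}.$$
Deleting all the rows $a_{i,u,y^*}$ therefore preserves the row space. The right-hand sides of the remaining rows sum to $1+\sum_i\mathrm{err}_i$.

Let $r$ be a vertex, with support $K$. The columns indexed by $K$ are linearly independent, and they remain so after the deletion. They thus contain a nonsingular $|K|\times|K|$ submatrix. A nonzero term of its determinant assigns to the elements $z\in K$ distinct remaining rows, each with a 1 in column $z$. By definition, $m(z)$ is at most the right-hand side of any row with a 1 in column $z$. Consequently
$$\sum_{z\in K}m(z)\le1+\sum_i\mathrm{err}_i.$$
By Jensen's inequality, the last term of (3) is at most $\log\sum_{z\in K}m(z)$. ∎

*Proof of Theorem 1.* The lower bound on all of $\Delta_p$ and the upper bound at $\hat r$ give
$$L\le H^*\le H_{\hat r}(Y|X)\le L+\log\Big(1+\sum_i\mathrm{err}_i\Big). \tag{4}$$
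Subtract from $H_p(Y)-J$ and use $\mathrm{err}_i\le1-1/k$. This also proves the displayed inequality in Theorem 4. ∎

### A.2 Computing the bound

Given $\varepsilon>0$, compute rational costs with $c-\varepsilon\le\tilde c\le c$. Linear programming finds the optimal value $\tilde L$ for these costs, and an optimal vertex, in polynomial time. Applying Lemma 1 to this vertex gives
$$\tilde L\le H^*\le\tilde L+\varepsilon+\log\Big(1+\sum_i\mathrm{err}_i\Big).$$

The number $H_p(Y)-J$ is the maximum of the concave function $H_q(Y|X)$ over an explicit rational polytope of polynomial dimension. Standard convex optimization (Grötschel et al., 1988) gives, in polynomial time, a rational $V$ with $0\le V-(H_p(Y)-J)\le\varepsilon$. The output $V-\tilde L$ has slack at most
$$\log(M+1-M/k)+2\varepsilon. \tag{5}$$
Finally,
$$\log(M+1)-\log(M+1-M/k)\ge\frac{M}{(M+1)k}\ge\frac2{3k},$$
so the choice $\varepsilon=1/(3k)$ gives slack $\log(M+1)$.

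### A.3 A hard system of linear equations

A Label Cover instance is a bipartite multigraph with an alphabet $\Sigma_w$ at each vertex $w$ and a map $\phi_e:\Sigma_u\to\Sigma_v$ for each edge $e=(u,v)$. A labeling satisfies $e$ if $\phi_e$ sends the label of $u$ to the label of $v$.

We use the following standard instances, built from a 3CNF formula with three distinct variables per clause. Left vertices are $\ell$-tuples of clauses, labeled by one satisfying assignment for each clause. Right vertices are $\ell$-tuples of variables, labeled by $\{0,1\}^\ell$. An edge selects one variable from each clause, and its map is restriction.

**Fact** (Arora et al., 1998; Raz, 1998; see Feige, 1998). *For every $\eta>0$ there is a constant $\ell$ such that, on these instances, it is NP-hard to distinguish whether some labeling satisfies every edge or every labeling satisfies at most an $\eta$ fraction of the edges.*

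**Lemma 2.** *Fix $q\ge2$ and $\eta>0$, and let $\mathbf u=(1/q,\dots,1/q)$. The input is a nonempty polytope*
$$\mathcal P=\Big\{t\ge0:\ \sum_{\nu\in A}t_\nu=1\ \text{ for all }A\in\mathcal A\Big\},$$
*in which every variable occurs in some equation, together with a nonempty family $\mathcal B\subseteq\mathcal A$ of ordered sets of size $q$. Write $t_B$ for the restriction of $t$ to $B$. It is NP-hard to distinguish the following cases.*

- *Yes: $\mathcal P$ contains a 0/1 point.*
- *No: every $t\in\mathcal P$ satisfies $\mathbb E_{B\in\mathcal B}\|t_B-\mathbf u\|_2^2\le\eta$.*

*Proof.* Start from a Label Cover instance as above. Introduce variables $\mu_w(a)$ for $a\in\Sigma_w$. For every edge $e=(u,v)$, function $g:\Sigma_v\to[q]$ and $s\in[q]$, introduce a variable $\lambda_{e,g,s}$. Impose, for all indices,
$$\sum_a\mu_w(a)=1,\qquad \mu_v(b)+\sum_{a:\,\phi_e(a)\ne b}\mu_u(a)=1,$$
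$$\lambda_{e,g,s}+\sum_{b:\,g(b)\ne s}\mu_v(b)=1,\qquad\sum_s\lambda_{e,g,s}=1.$$
The equations of the last kind form $\mathcal B$. The system has polynomial size because the alphabets have constant size. It says that each $\mu_w$ is a distribution, that $\mu_v$ is the image of $\mu_u$ under $\phi_e$, and that $\lambda_{e,g}$ is the image of $\mu_v$ under $g$.

The system is always feasible. Give each clause the uniform distribution on its four assignments with an odd number of true literals, give each variable a uniform bit, and take products over the $\ell$ coordinates.

A labeling satisfying all edges gives a 0/1 point. Conversely, given $t\in\mathcal P$, label the vertices independently according to the distributions $\mu_w$. The edge $(u,v)$ is satisfied with probability $\|\mu_v\|_2^2$. In the No case, therefore, $\mathbb E_e\|\mu_v\|_2^2\le\eta$. A uniformly random $g$ takes equal values at two distinct points with probability $1/q$, so
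$$\mathbb E_g\|\lambda_{e,g}-\mathbf u\|_2^2=\mathbb E_g\|\lambda_{e,g}\|_2^2-\frac1q=\Big(1-\frac1q\Big)\|\mu_v\|_2^2.$$
Averaging over $e$ finishes the proof. ∎

### A.4 A rigid pattern of labels

Fix $k\ge3$ and let $d=\lceil M/2\rceil$. Join two integers when their distance is between 1 and $d$. If $M$ is odd, delete all edges $\{2a,2a+1\}$. This gives an $M$-regular graph on $\mathbb Z$. It contains every edge of length $d$, since $d\ge2$ when $M$ is odd.

Let $G$ be the subgraph induced on $[k]$, and let $\Gamma(j)$ consist of $j$ and its neighbors in $G$. For $M=2$, the graph $G$ is a path.

Let $W$ be the adjacency matrix of $G$ with diagonal entries $W_{jj}=M+1-\deg_G(j)$. It is a nonnegative integer matrix whose rows and columns all sum to $M+1$. By König's theorem, it is the sum of the matrices of $M+1$ permutations $\pi_1,\dots,\pi_{M+1}$ of $[k]$. For a probability vector $\lambda$ on $[M+1]$, put
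$$\rho_j(\lambda)=\sum_s\lambda_s\delta_{\pi_s(j)},\qquad F(\lambda)=\frac1k\sum_{j=1}^kH(\rho_j(\lambda)).$$
Each $\rho_j(\lambda)$ is supported on $\Gamma(j)$. Since the $\pi_s$ are permutations,
$$\sum_j\rho_j(\lambda)=\mathbf 1, \tag{6}$$
the all-ones vector.

At the uniform vector $\mathbf u$, the distribution $\rho_j(\mathbf u)$ is row $j$ of $W/(M+1)$. Define $\gamma_{M,k}=F(\mathbf u)$. All but at most $2d\le M+1$ rows are uniform on $M+1$ labels. For $M=2$, the two exceptional rows have entropy $h(1/3)=\log3-2/3$. Thus
$$\gamma_{2,k}=\log3-\frac4{3k},\qquad\gamma_{M,k}\ge\Big(1-\frac{M+1}k\Big)\log(M+1). \tag{7}$$

The next lemma will show that the boundary of a table determines its interior.

**Lemma 3** (Rigidity). *Let $D_{jy}$, for $j,y\in[k]$, be real polynomials in indeterminates $z_{ij}$, $i\in[M]$, $j\in[k]$. Suppose that*

1. *$\sum_yD_{jy}=0$ for every $j$;*
2. *$\sum_jz_{ij}D_{jy}=0$ for every $i$ and $y$;*
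3. *$D_{jy}$ has nonnegative coefficients whenever $y\notin\Gamma(j)$.*

*Then every $D_{jy}$ is zero.*

*Proof.* First fix $j$ and $y\notin\Gamma(j)$. Subtract condition 2 for $i=2$ from condition 2 for $i=1$, and set every indeterminate other than $z_{1j}$ to 1. This gives $(z_{1j}-1)\tilde D=0$, where $\tilde D$ is the resulting specialization of $D_{jy}$. Hence $\tilde D$ is the zero polynomial. Its value at 1 is the sum of the coefficients of $D_{jy}$, so condition 3 gives $D_{jy}=0$.

Now use induction on $y$, assuming $D_{jy'}=0$ for all $j$ and all $y'<y$. By the first step, $D_{jy}$ can be nonzero only for $j\in\Gamma(y)$, a set of size at most $M+1$.

- If $y\le d$, the neighbor $y-d$ is absent from $G$, so $|\Gamma(y)|\le M$.
- If $y>d$, then $j=y-d$ belongs to $\Gamma(y)$, and $y$ is the largest element of $\Gamma(j)$. Condition 1 and the induction hypothesis give $D_{jy}=0$.

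In either case at most $M$ indices $j$ remain. Their vectors $(z_{1j},\dots,z_{Mj})$ have distinct indeterminates as entries, so they are linearly independent over the field of rational functions. Condition 2 forces the remaining $D_{jy}$ to vanish. ∎

### A.5 The reduction (Theorem 2(a))

By (7), Theorem 2(a) is the case $M=2$ of the following statement.

**Proposition 1.** *For fixed $M\ge2$, $k\ge3$ and $\varepsilon>0$, it is NP-hard to distinguish $H^*=0$ from $H^*\ge\gamma_{M,k}-\varepsilon$.*

We reduce from Lemma 2 with $q=M+1$ and a constant $\eta$ chosen in A.5.5. The proof has five steps: a description of tables, the encoding of $\mathcal P$, the large tables, the characterization of compatible distributions, and the entropy count.

#### A.5.1 Tables and fillings

Let $\mathcal Y=[k]$. We call the elements of the disjoint sets $\mathcal X_1,\dots,\mathcal X_M$ *symbols*. A *table* consists of $N$ distinct *cells* $x\in\prod_i\mathcal X_i$ and a *demand* $b_u\in\mathbb Z^k$ for each symbol $u$.

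Suppose each cell $x$ carries a probability vector $f_x$ on $[k]$. The *load* of a symbol $u$ is the sum of $f_x$ over the cells containing $u$. We call $f$ a *filling* if every load equals the corresponding demand.

If a filling exists, then $p(x)=1/N$ on cells and $p(u,y)=b_u(y)/N$ are consistent marginals. The compatible distributions are exactly $r(x,y)=f_x(y)/N$ for fillings $f$. Moreover, $H_r(Y|X)$ is the average of $H(f_x)$ over the cells.

#### A.5.2 Encoding the equations

In this step we specify only the first two symbols of each cell. The others are specified in A.5.3. Write $[y,y']_\alpha=\alpha\delta_y+(1-\alpha)\delta_{y'}$.

**Wires.** Let $y\ne y'$. A *wire of type $(y,y')$* from $u\in\mathcal X_1$ to $v\in\mathcal X_2$ has two private symbols $u'\in\mathcal X_1$ and $v'\in\mathcal X_2$, each with demand $\delta_y+\delta_{y'}$. Its cells are $(u,v')$, $(u',v')$ and $(u',v)$. The two private demands hold exactly when these cells carry
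$$[y,y']_\alpha,\qquad[y,y']_{1-\alpha},\qquad[y,y']_\alpha$$
for some $\alpha\in[0,1]$, which we call the *value* of the wire. The wire then contributes $[y,y']_\alpha$ to the loads of both $u$ and $v$.

**Links.** A *link* is specified by a variable $\nu$, endpoints $u\in\mathcal X_1$ and $v\in\mathcal X_2$, a label $y\ge3$, and a type, either $(y,1)$ or $(2,y)$. Once all links have been specified, we implement them as follows.

Order the links of each variable cyclically. For link $\ell$, with label $y$, create symbols $P_\ell\in\mathcal X_1$ and $Q_\ell\in\mathcal X_2$, each with demand $\delta_y+\delta_1+\delta_2$. Add four wires:

- two of the link's type, from $u$ to $Q_\ell$ and from $P_\ell$ to $v$;
- one from $P_\ell$ to $Q_\ell$, of the other type in $\{(y,1),(2,y)\}$;
- one of type $(1,2)$, from $P_\ell$ to $Q_{\ell+1}$.

Each of $P_\ell$ and $Q_\ell$ meets three wires and has a load of the form
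$$[y,1]_\alpha+[1,2]_\beta+[2,y]_\xi=(1+\alpha-\xi)\delta_y+(1+\beta-\alpha)\delta_1+(1+\xi-\beta)\delta_2.$$
Its demand holds exactly when $\alpha=\beta=\xi$. The symbols $P_\ell,Q_\ell$ of one variable are connected in a cycle of wires. Their demands therefore hold exactly when all wires of that variable have a common value $t_\nu$. Each link uses 12 cells.

**Feeds.** To *feed $(\nu,y)$* to the pair $(u,v)$, add the following links for $\nu$ with these endpoints:

- none, if $y=1$;
- one of type $(3,1)$ and one of type $(2,3)$, if $y=2$;
- one of type $(y,1)$, if $y\ge3$.

In every case, the contribution to both loads is
$$t_\nu(\delta_y-\delta_1)+\text{an integer vector depending only on }y. \tag{8}$$

**Equations.** For each $A\in\mathcal A$, create symbols $u_A\in\mathcal X_1$ and $v_A\in\mathcal X_2$, each with demand $\delta_3+(|A|-1)\delta_1$. Feed $(\nu,3)$ to this pair for every $\nu\in A$. Both loads equal $\sum_{\nu\in A}[3,1]_{t_\nu}$, so the demands hold exactly when $\sum_{\nu\in A}t_\nu=1$. Every variable receives at least one link in this way.

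#### A.5.3 The large tables

Let $n\ge2$, let $\Lambda=(\mathbb Z/n\mathbb Z)^{M\times k}$, and let $E_{ij}\in\Lambda$ be the matrix units. For each $B=(\nu_1,\dots,\nu_{M+1})\in\mathcal B$, make a separate copy of the following construction.

Create a symbol $(i,w)\in\mathcal X_i$ for each $i\in[M]$ and $w\in\Lambda$. A *site* is a pair $(w,j)\in\Lambda\times[k]$. Its symbols are
$$(1,w+E_{1j}),\ \dots,\ (M,w+E_{Mj}).$$
Each symbol lies in exactly one site for each $j$. The first two symbols of a site determine $E_{1j}-E_{2j}$, hence $j$, and hence the site.

Call a site *interior* if all entries of $w$ lie in $\{0,\dots,n-2\}$, and *boundary* otherwise. Every interior site becomes a cell.

A boundary site $(w,j)$ does not become a cell. Instead, feed $(\nu_s,\pi_s(j))$ to its first two symbols for each $s\in[M+1]$. In each resulting link, exactly one cell contains the site's first symbol. Give that cell the site's symbols in modalities $3,\dots,M$ as well. By (8), whenever $t\in\mathcal P$, these links together contribute
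$$\rho_j(t_B)+\kappa_j \tag{9}$$
to each of the site's $M$ symbols, where $\kappa_j$ is an integer vector independent of $t$.

Give the symbol $(i,w)$ the demand $\mathbf 1+\sum\kappa_j$, where the sum is over the boundary sites containing it.

Finally, for each $i\ge3$, create one blank symbol $\bot_i\in\mathcal X_i$ for the whole table. Use it in every wire cell whose $i$-th symbol is still unspecified, and give it the demand
$$b_{\bot_i}=\sum_{u\in\mathcal X_1}b_u-\sum_{u\in\mathcal X_i\setminus\{\bot_i\}}b_u. \tag{10}$$
All cells are distinct, since sites are determined by their symbols and every wire cell contains a private symbol of its wire.

#### A.5.4 Characterizing the fillings

For $t\in\mathcal P$, define $f^t$ as follows. Every wire of variable $\nu$ has value $t_\nu$, and the interior cell $(w,j)$ in the copy for $B$ carries $\rho_j(t_B)$.

**Lemma 4.** *The fillings are exactly the assignments $f^t$ with $t\in\mathcal P$.*

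*Proof.* The assignment $f^t$ meets the demands of A.5.2 by construction. It meets those of the symbols $(i,w)$ by (6) and (9). In every modality the loads sum to $\sum_xf^t_x$, so (10) shows that the blank demands hold too. Thus $f^t$ is a filling. Since $\mathcal P\ne\emptyset$, the demands are nonnegative and define consistent marginals.

Conversely, let $f$ be a filling. By A.5.2, it agrees on all wire cells with $f^t$ for some $t\in\mathcal P$. Fix $B$, and in its copy define
$$D_{jy}=\sum_{w\in\{0,\dots,n-2\}^{M\times k}}\big(f_{(w,j)}(y)-\rho_j(t_B)(y)\big)\,z^w,\qquad z^w=\prod_{i,j'}z_{ij'}^{w_{ij'}}.$$
We check the three conditions of Lemma 3.

1. Both $f$ and $f^t$ assign probability vectors to cells, so $\sum_yD_{jy}=0$.
2. For interior $w$, adding $E_{ij}$ involves no reduction modulo $n$. Hence the coefficient of $z^{w'}$ in $\sum_jz_{ij}D_{jy}$ is the difference between the interior contributions of $f$ and $f^t$ to label $y$ at the symbol $(i,w')$. The two fillings have equal loads and agree on wire cells, so this difference is zero.
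3. If $y\notin\Gamma(j)$, then $\rho_j(t_B)(y)=0$, so the coefficients of $D_{jy}$ are nonnegative.

Lemma 3 gives $f=f^t$ on the interior cells as well. ∎

#### A.5.5 The entropy gap

We may assume $\varepsilon<\gamma_{M,k}$. Put $\zeta=\varepsilon/(3\log(M+1))$. By continuity, choose $\theta>0$ such that $F(\lambda)\ge\gamma_{M,k}-\varepsilon/3$ whenever $\|\lambda-\mathbf u\|_2\le\theta$. Use Lemma 2 with $\eta=\zeta\theta^2$.

Let $\sigma=\sum_{A\in\mathcal A}|A|$, and let $T=|\mathcal B|\,k\,n^{Mk}$ be the number of sites. At most $MkT/n$ sites are boundary sites, and each creates at most $2(M+1)$ links. If $n\ge\sigma$, then $\sigma\le T/n$, and the number of wire cells is at most
$$12\sigma+24(M+1)Mk\,\frac Tn\ \le\ \big(12+24(M+1)Mk\big)\frac Tn.$$
There are at least $(1-Mk/n)T$ interior cells. Take $n$ to be the maximum of $\sigma$ and a sufficiently large constant, so that wire cells form at most a $\zeta$ fraction of all cells. As $M$, $k$ and $\varepsilon$ are fixed, the construction takes polynomial time.

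In the Yes case, take a 0/1 point $t\in\mathcal P$. Every cell of $f^t$ carries a point mass, so $H^*=0$.

In the No case, every filling is some $f^t$ by Lemma 4. Its average entropy over interior cells is $\mathbb E_BF(t_B)$. By Markov's inequality, $\|t_B-\mathbf u\|_2\le\theta$ for at least a $1-\zeta$ fraction of the sets $B$. Entropy is nonnegative and $\gamma_{M,k}\le\log(M+1)$, so
$$H^*\ge(1-\zeta)^2\big(\gamma_{M,k}-\varepsilon/3\big)\ge\gamma_{M,k}-\varepsilon.$$
This proves Proposition 1. ∎

### A.6 Binary labels (Theorem 2(b))

We use the following theorem of Petrank (1994). There are constants $C$ and $\delta>0$ such that, for three-dimensional matching on $3n$ elements, each in at most $C$ triples, it is NP-hard to distinguish whether a perfect matching exists or every matching has at most $(1-\delta)n$ triples.

If some element lies in no triple, the instance is a No instance. We then output constant modalities and a uniform binary label, for which $H^*=1$.

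Otherwise let $T\le Cn$ be the number of triples. Let $\mathcal X_1$ be the set of triples, let $\mathcal X_2$ consist of the elements and one extra symbol $\star$, and let $\mathcal Y=\{0,1\}$. We state all masses in units of $1/(6T)$.

- A pair consisting of a triple and one of its elements has mass 1. A pair consisting of a triple and $\star$ has mass 3. All other pairs have mass 0.
- The mass of label 1 is 3 at each triple, 1 at each element, and $3T-3n$ at $\star$. The remaining mass at each symbol has label 0.

The label-1 masses of compatible distributions form a bipartite transportation polytope with integer demands and capacities. Its vertices are integral by total unimodularity. Its integer points correspond to letting each element select one triple containing it. A triple selected $a$ times puts label-1 mass $3-a$ on its pair with $\star$. In particular, the polytope is nonempty.

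Conditional entropy is concave, so its minimum is attained at an integer point. At such a point,
$$H_r(Y|X)=\frac{h(1/3)}{2T}\cdot\#\{\text{triples selected once or twice}\}.$$
A perfect matching gives $H^*=0$.

The triples selected three times always form a matching. In the No case, at least $3\delta n$ elements therefore select other triples, so at least $3\delta n/2$ triples are selected once or twice. Hence $H^*\ge3\delta\,h(1/3)/(4C)=:\gamma_0$. ∎

### A.7 Thresholds and accuracy (Theorems 3 and 4, Corollary 1)

*Proof of Theorems 3 and 4.* The algorithmic claims follow from (4), (5) and the choice of $\varepsilon$ in A.2.

Suppose a polynomial-time algorithm has slack $\tau<\gamma_{M,k}$ on inputs with $k\ge3$ labels. By (2), its output satisfies
$$H^*-\tau\le H_p(Y)-J-\widehat S\le H^*.$$
Apply Proposition 1 with $\varepsilon=(\gamma_{M,k}-\tau)/2$. The middle expression is at most 0 in the Yes case and at least $\varepsilon$ in the No case. Computing $H_p(Y)-J$ to accuracy $\varepsilon/3$ distinguishes the cases, so P = NP.

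By (7), this gives the lower bound on $\tau_k$. Since $\gamma_{M,k}\to\log(M+1)$ as $k\to\infty$, it also rules out every constant slack below $\log(M+1)$ for unrestricted labels. The same argument with Theorem 2(b) gives $\tau_2\ge\gamma_0$. ∎

*Proof of Corollary 1.* If accuracy 1 is compatible, then $H^*=L=0$. The optimal face of the linear program consists of the compatible distributions that vanish wherever $m(x,y)<p(x)$. This face has an explicit rational description, so one of its vertices $\hat r$ can be found exactly in polynomial time. Every distribution $\mu$ satisfies $\max_y\mu(y)\ge2^{-H(\mu)}$. Jensen's inequality and (4) then give
$$P_{\rm acc}(\hat r)\ge2^{-H_{\hat r}(Y|X)}\ge\frac1{1+\mathrm{err}_1+\mathrm{err}_2}.$$

For hardness, use the construction of A.5 with $M=2$. The Yes case allows accuracy 1. The accuracy of $f^t$ on interior cells is $\mathbb E_B\Phi(t_B)$, where
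$$\Phi(\lambda)=\frac1k\sum_j\max_y\rho_j(\lambda)(y),\qquad\Phi(\mathbf u)=\frac1k\Big(\frac{k-2}3+\frac43\Big)=\frac13+\frac2{3k}.$$
In A.5.5, take $\zeta=\varepsilon/3$ and choose $\theta$ so that $\Phi\le\Phi(\mathbf u)+\varepsilon/3$ within distance $\theta$ of $\mathbf u$. In the No case, the wire cells and the interior cells of sets $B$ with $\|t_B-\mathbf u\|_2>\theta$ have total mass at most $2\zeta$. Every compatible distribution therefore has accuracy at most $\Phi(\mathbf u)+\varepsilon$. ∎
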